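# Exact Gaussian sketching in input-sparsity time

Claude

*Autonomous unpublished manuscript*

**Abstract.** Pivotal quantities computed from a sketched data set have exact $t$, $F$ and $\chi^2$ distributions when the sketch is Gaussian. Forming that sketch, however, costs as much as fitting the full data, and the usual fast sketches only approximate its distribution. We show that the approximation can be removed without changing the order of the leading cost. For any data matrix $Z$ with $n$ rows and $d\le k$ columns, we generate $k$ rows having exactly the distribution of the Gaussian sketch. The algorithm makes one pass and uses $O(\operatorname{nnz}(Z))+k^{O(1)}$ expected arithmetic operations, where $\operatorname{nnz}$ counts nonzero entries. No condition is placed on the rank, conditioning or leverage scores of the data. The complete and partial sketch pivots are therefore exact at the leading cost of the Clarkson–Woodruff sketch. The algorithm adapts to the data, and we prove that an oblivious sketching matrix with the same distributional property needs at least $(n-k)d$ multiplications to be applied to one column.

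## 1 Introduction

A sketching algorithm replaces a data set with many rows by a short random summary, on which a model is then fitted. Woodruff (2014) surveys worst-case guarantees for the resulting estimates, and Ahfock et al. (2021) study their distributions. This paper concerns the price of knowing those distributions exactly.

Let $y$ be a response vector and $X$ an $n\times p$ covariate matrix, and put $Z=[y,X]$ and $d=p+1$. Write $\beta_F$ and $SSR_F$ for the least squares estimate and residual sum of squares of the full data. The Gaussian sketch of size $k\ge d$ is $Z_s=[y_s,X_s]=SZ$, where the $k\times n$ matrix $S$ has independent $N(0,1/k)$ entries. Its rows are independent $N_d(0,Z^{\mathsf T}Z/k)$ vectors, so
$$Z_s^{\mathsf T}Z_s\sim W_d(k,\,Z^{\mathsf T}Z/k).\tag{1}$$
Browne and Andrews (2023) argue that inference from a sketch should not require the full data fit. From (1) they derive pivots built from the sketched estimates $\beta_s$ and $SSR_s$, such as
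$$\frac{\beta_{sj}-\beta_{Fj}}{\left\{SSR_s\,[(X_s^{\mathsf T}X_s)^{-1}]_{jj}/(k-p)\right\}^{1/2}}\sim t_{k-p}.\tag{2}$$

The full fit reappears, however, in the cost. Computing $SZ$ directly takes about $k\operatorname{nnz}(Z)$ operations, whereas $Z^{\mathsf T}Z$, which determines $\beta_F$ and $SSR_F$, takes only $O(d\operatorname{nnz}(Z))$. Rectangular matrix multiplication computes $Z^{\mathsf T}Z$ in $O(nd^{1+\epsilon})$ operations for any fixed $\epsilon>0$, once $n$ exceeds a large enough power of $d$ (Lotti and Romani, 1983). That bound is still superlinear and does not benefit from sparsity. We therefore ask whether a sketched data set satisfying (1) *exactly* can be generated for the cost of reading the data.

Earlier work on fast sketches gives approximations. Ahfock et al. (2021), Lee and Ng (2022) and Wang et al. (2024) prove limit theorems under regularity conditions on the data. Dereziński (2023) shows that a fast sketch is close in total variation to a sub-Gaussian design. Closest to our question, Kapralov et al. (2016) compose the sketch of Clarkson and Woodruff (2017) with a small Gaussian matrix, and come within a small total variation distance of $SZ$ in input-sparsity time. A total variation bound does not control moments, or the relative error of tests at levels below the bound. We obtain distance zero.

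We use the usual model of exact simulation (Devroye, 1986). Real arithmetic, comparisons, elementary functions and draws from standard univariate distributions each cost one operation. The data are supplied as a list of nonzero rows in sparse form.

**Theorem 1.** *Let $2\le d\le k$. There are algorithms which read any real $n\times d$ matrix $Z$ once, store $k^{O(1)}$ numbers, and return $k$ independent $N_d(0,Z^{\mathsf T}Z/k)$ rows, using on average*

*(a) $O\{\operatorname{nnz}(Z)+k^{40}\}$ operations, or*

*(b) $O(nd\log k+k^2d^6\log^3k)$ operations.*

*The constants are absolute. Algorithm (a) is supplied with a fixed graph depending only on $k$. Using an explicitly constructed graph instead multiplies its bound by $\log^{O(1)}k$.*

The algorithms usually sample from a cheap estimate of $Z^{\mathsf T}Z$. This estimate can be badly wrong without the algorithm noticing. The Gaussian sketch also produces misleading output occasionally, so it suffices that the algorithm produce each output no more often than the Gaussian sketch would. A rarely used slow branch then supplies the missing probability.

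Section 2 describes this correction and Section 3 constructs the estimates it needs. Section 4 gives the consequences for inference and the lower bound for oblivious sketches. Supporting theorems are proved in the appendices.

## 2 Exact Sketching from Approximate Gram Matrices

### 2.1 Reduction to one block

Split the nonzero rows into blocks of $N$ rows, padding the last with zeros. The value $N=k^{O(1)}$ is chosen in Section 3. Suppose that, independently for each block $Z_b$, we generate a matrix $V_b$ with $k$ independent $N_d(0,Z_b^{\mathsf T}Z_b)$ rows. Then $k^{-1/2}\sum_bV_b$ has the distribution in Theorem 1. In Sections 2 and 3, $Z$ therefore denotes a single block, with rows $z_i$ and Gram matrix $A=Z^{\mathsf T}Z$.

A *pilot* is a random positive semidefinite matrix $\hat A$ which almost surely has the same range as $A$. All densities are taken on the space of $k\times d$ matrices with rows in that range. Let $\phi_{\hat A}$ be the density of $k$ independent $N_d(0,\hat A)$ rows. Define the target $g$, the truncated proposal $q$ and their Hellinger distance $h$ by
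$$g=\phi_A,\qquad q(v)=\phi_{\hat A}(v)\,1\{\operatorname{tr}(v\hat A^{+}v^{\mathsf T})\le10kd\},\qquad h^2=\int(\sqrt q-\sqrt g)^2,$$
where $+$ denotes the pseudoinverse. Given $\hat A$, sampling from $\phi_{\hat A}$ or evaluating $q$ takes $O(kd^2)$ operations. Put $\eta=1/(2d)\le1/4$.

**Assumption 1** (For the pilot). *With expectations taken over the pilot,*
$$E\,q(v)\le(1+\eta)\,g(v)\quad\text{for every }v,\qquad\text{and}\qquad E\,h^2\le\eta^3.$$

The pilots of Section 3 satisfy this assumption for every data set.

### 2.2 The distribution of the sampler

Draw a pilot $\hat A$ and keep it fixed. Let $q'$ denote the proposal of an independent pilot, and define
$$f(v)=(1-2\eta)\,E\big[\min\{q(v),q'(v)\}\mid\hat A\big].$$
However poor $\hat A$ is, Assumption 1 gives
$$f\le(1-2\eta)(1+\eta)\,g\le(1-\eta)\,g.\tag{3}$$
The sampler has two branches.

1. **Fast branch.** Draw $V\sim\phi_{\hat A}$ and a second pilot. Return $V$ with probability $(1-2\eta)\min\{q(V),q'(V)\}/\phi_{\hat A}(V)$.
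2. **Slow branch.** If nothing was returned, compute $A$. Then repeatedly draw $V\sim g$ and toss a coin with heads probability $f(V)/g(V)$. Return $V$ at the first tails.

Condition on $\hat A$. The fast branch returns a value with sub-probability density $f$. The slow branch is entered with probability $\pi=1-\int f\ge\eta$. Each of its rounds ends the loop with the same probability $\pi$, and the value returned has density $(g-f)/\pi$. The output therefore has density
$$f+\pi\times\frac{g-f}{\pi}=g.$$

Completing a cheap sub-density in this way follows the acceptance–complement method (Kronmal and Peterson, 1981). Göbel et al. (2024) similarly use a rare expensive branch to make Markov chain samplers exact. The difficulty here is that $f$ is not available in closed form, even when $A$ is known.

### 2.3 Tossing the coin

We use the linear Bernoulli factory of Huber (2016). Suppose that $R>1$ is known and that we can toss a coin with unknown heads probability $a$, where $Ra\le1-\eta$. The factory produces a coin with heads probability exactly $Ra$. On average it uses at most $9.5R/\eta$ tosses, with a bounded amount of other work per toss.

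If $q(V)=0$, our coin is tails. Otherwise write $f(V)/g(V)=Ra$, where
$$R=(1-2\eta)\frac{q(V)}{g(V)},\qquad a=E\big[\min\{1,q'(V)/q(V)\}\mid\hat A,V\big].$$
The slow branch can compute $R$, and one fresh pilot yields one toss of an $a$-coin. If $R\le1$, we declare heads when an $R$-coin and an $a$-coin both show heads. If $R>1$, we apply the factory, as (3) permits.

This explains the minimum in the definition of $f$. The ratio $q'(V)/g(V)$ need not be bounded, and taking the minimum with $q(V)$ turns it into a known multiple of a probability.

### 2.4 The cost

Since $\min(q,q')\ge g-|g-q|-|g-q'|$, and $\int|g-q|\le2h$ by the Cauchy–Schwarz inequality,
$$E\,\pi\le2\eta+4\eta^{3/2}\le4\eta=2/d.$$
Computing $A$ takes $O(d\operatorname{nnz}(Z)+d^2)$ operations, so it contributes $O(\operatorname{nnz}(Z)+d)$ on average.

On the set $\{R>1\}$ we have $g<(1-2\eta)q$, and hence $\sqrt q-\sqrt g\ge\eta\sqrt q$. Given $\hat A$, the expected number of pilots used in one slow round is thus at most
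$$1+\frac{9.5}{\eta}\int_{\{R>1\}}q\le1+\frac{9.5\,h^2}{\eta^3}.$$
The expected number of slow rounds is $\pi\times\pi^{-1}=1$. By Wald's identity and Assumption 1, the sampler draws at most $2+1+9.5<13$ pilots on average. Each pilot is independent of the decision to draw it, so the expected cost of a block is
$$O\{\operatorname{nnz}(Z)+kd^2+\text{expected cost of one pilot}\}.\tag{4}$$

## 3 Construction of the Pilots

### 3.1 Guarding against nearly singular estimates

A nearly singular pilot makes $q/g$ very large, so accuracy with high probability does not imply Assumption 1. We call a random matrix $\Gamma$ with $N$ columns a *guard* if its operator norm is always at most one and
$$P(\|\Gamma x\|\le s)\le(N^2s)^{3kd}\qquad\text{for all unit vectors }x\text{ and all }s>0.$$
Both pilots have the form
$$\hat A=A_1+N^{-1}(\Gamma Z)^{\mathsf T}(\Gamma Z),\tag{5}$$
where $A_1$ is accurate except with exponentially small probability and $\Gamma$ is an independent guard.

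### 3.2 A pilot at the cost of the Clarkson–Woodruff sketch

Let $K=\max(k,K_0)$, where the integer $K_0$ is a sufficiently large absolute constant, and let $N=K^{40}$. Fix a bipartite multigraph with the following properties:

- it has $N$ left vertices, each of degree $\ell$, where $2\le\ell\le K$;
- it has $O(\ell N/K^2)$ right vertices, each of degree at most $K^2$;
- every set of $j\le K^4$ left vertices has at least $3\ell j/4$ neighbours.

Appendix B shows that one exists with $\ell=8$, and that an explicit one has $\ell=\log^{O(1)}K$. Give the edges independent weights, uniform on $[1,2]$. Let $\Phi$ be the weighted adjacency matrix, with one row per right vertex.

The pilot treats influential rows exactly and subsamples the others.

1. Keep each row independently with probability $1/K$, and let $A_0\preceq A$ be the Gram matrix of the kept rows.
2. Independently draw $\zeta_0\sim N_d(0,I-A_0A_0^+)$ and $\zeta_1,\dots,\zeta_{40}\sim N_d(0,A_0^+)$. Let $H$ be the set of $i$ for which $z_i^{\mathsf T}\zeta_0\ne0$ or $\max_{j\ge1}(z_i^{\mathsf T}\zeta_j)^2>K^{-35}$.
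3. Let $Z'$ be $Z$ with the rows in $H$ set to zero. Draw $\Phi$ and check that $ww^{\mathsf T}\preceq K^{-28}A_0$ for every row $w$ of $\Phi Z'$. If the check fails, put all rows in $H$.
4. With fresh independent Bernoulli$(1/K)$ variables $\omega_i$ and a fresh copy $\Phi'$ of $\Phi$, use (5) with
$$A_1=\sum_{i\in H}z_iz_i^{\mathsf T}+K\sum_{i\notin H}\omega_iz_iz_i^{\mathsf T},\qquad\Gamma=\frac{\Phi'}{2K^2}.$$

Steps 1 and 2 adapt the leverage score estimates of Cohen et al. (2015). Their failure probability is only polynomially small, which is not enough for Assumption 1. Step 3 makes the probability of an undetected failure exponentially small with a single sparse multiplication.

By Theorem 5 in Appendix B, this pilot satisfies Assumption 1 and has expected cost $O[\ell\{\operatorname{nnz}(Z)+N\}]$. Every block but the last has at least $N$ nonzero entries. Summing (4) over the blocks proves Theorem 1(a).

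### 3.3 A pilot at the cost of the Hadamard sketch

For dense data, Fourier transforms give a smaller block size. Let $m$ be the least prime with
$$\sqrt m\ge600\,kd^2\log(md),\tag{6}$$
and put $N=md=O(k^2d^5\log^2k)$. Write $x\in\mathbb R^N$ as $(x_1,\dots,x_d)$, where $x_a=(x_{ab})_{0\le b<m}$. Let $\Psi x\in\mathbb R^{2m}$ list the real and imaginary parts of
$$m^{-1/2}\sum_{a=1}^de^{2\pi\mathrm i at^2/m}\sum_{b=0}^{m-1}e^{2\pi\mathrm i bt/m}x_{ab},\qquad0\le t<m.$$
With $D$ a diagonal matrix of independent random signs, set $A_1=(\Psi DZ)^{\mathsf T}(\Psi DZ)$. The columns of $\Psi$ are the quadratic phase sequences of Alltop (1980). Pairing an incoherent matrix with random signs is familiar from Ailon and Liberty (2009).

Let $F$ be the orthogonal Hartley matrix, with $F_{tb}=m^{-1/2}\{\cos(2\pi tb/m)+\sin(2\pi tb/m)\}$. The vector $\Gamma x$ lists the $2m$ numbers
$$(2d)^{-1/2}\sum_a\xi_{at}\,x_{at},\qquad(2d)^{-1/2}\sum_a\xi'_{at}\,(Fx_a)_t,\qquad0\le t<m,$$
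where the $\xi_{at}$ and $\xi'_{at}$ are independent and uniform on $[-1,1]$.

The fast Fourier transform computes (5) in $O(Nd\log m+md^2)=O(Nd\log k)$ operations. By Theorem 6 in Appendix C, the pilot satisfies Assumption 1. Summing (4) proves Theorem 1(b).

## 4 Inference for Complete and Partial Sketching

### 4.1 Exact pivotal quantities

Let $Z=[y,X]$ again be the whole data set, now of full column rank, and let $[y_s,X_s]$ be the output of Theorem 1. Under repeated sketching, (2) holds exactly, as do
$$\frac{(\beta_s-\beta_F)^{\mathsf T}X_s^{\mathsf T}X_s(\beta_s-\beta_F)/p}{SSR_s/(k-p)}\sim F_{p,k-p},\qquad\frac{k\,SSR_s}{SSR_F}\sim\chi^2_{k-p}.$$
These statements hold at every significance level and for every $k>p$, however influential individual observations may be.

For partial sketching, $X^{\mathsf T}y$ can be accumulated in the same pass. Let $k>p+1$ and $\gamma=(k-p-1)/k$. Then $\gamma(X_s^{\mathsf T}X_s)^{-1}$ is a positive definite, unbiased estimator of $(X^{\mathsf T}X)^{-1}$. Dereziński et al. (2021) construct fast sketches whose inversion bias is small, and here it is zero. The partial estimator $\gamma(X_s^{\mathsf T}X_s)^{-1}X^{\mathsf T}y$ is unbiased for $\beta_F$. The $t_{k-p+1}$ test of $\beta_{Fj}=0$ given by Browne and Andrews (2023) is exact under the same conditions as for the Gaussian sketch.

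The equality in distribution holds conditionally on the data, so it also holds under repeated sampling from any model. The algorithm never forms $S$, so procedures that need $SS^{\mathsf T}$ are not covered.

### 4.2 Aside: Oblivious sketching matrices

The Gaussian, Hadamard and Clarkson–Woodruff sketches all draw a matrix without looking at the data. No matrix drawn in this way is both exact and quick to apply to a vector. By a *linear program for $S$* we mean a straight-line sequence of additions, subtractions and multiplications by constants that computes $x\mapsto Sx$. The sequence and its constants may depend on $S$.

**Theorem 2.** *Let $d\le k<n$, and let $S$ be a random $k\times n$ matrix such that $Z_s=SZ$ satisfies (1) for every fixed $n\times d$ matrix $Z$. Almost surely, every linear program for $S$ uses at least $(n-k)d$ multiplications. In particular, $S$ has at least $(n-k)d$ nonzero entries.*

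The proof is in Appendix D. Applying such a matrix column by column to dense data takes at least $(n-k)d^2$ multiplications, the order of the classical full fit when $n\ge2k$.

## 5 Conclusion

For sufficiently tall data, an exactly Gaussian sketch can be generated for a constant multiple of the cost of reading the data. All distributional results for the Gaussian sketched data set carry over unchanged.

The result is theoretical. Our block sizes are far too large for practical use, and we have not optimized them. Exactness refers to real arithmetic, and it requires running the algorithm to completion, since discarding slow runs would bias the output. We do not know whether the additive term can be reduced to roughly $kd^2$, the cost of fitting the sketch, or whether the expected running time can be made a worst-case bound.

## Appendix A: General Pilot Proofs

Write a block as $Z=UQ$, where $U$ is $N\times r$ with orthonormal columns and $Q$ has full row rank $r\le d$. Let $u_i$ be the rows of $U$. Both pilots have the form $\hat A=Q^{\mathsf T}CQ$, where
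$$C=I+\Delta+B/N,\qquad I+\Delta\succeq0,\qquad B=(\Gamma U)^{\mathsf T}(\Gamma U)\preceq I,$$
and $B$ is independent of $\Delta$. The map $v\mapsto vQ$ preserves density ratios and Hellinger distances. We may therefore work with $k\times r$ matrices $v$, taking $g=\phi_I$ and using $C$ as the pilot. Below, $\|\cdot\|_F$ is the Frobenius norm.

**Theorem 3.** *If $\Gamma$ is a guard and $N\ge48$, then:*

*(a) $B$ is almost surely nonsingular, and $E\det(B/N)^{-k/2}\le N^{8kd}$;*

*(b) $q(v)/g(v)\le\det(C)^{-k/2}\exp(5kd\,\|C-I\|)$ for every $v$;*

*(c) $h^2\le2$ always, and $h^2\le\eta^3/2+k\|C-I\|_F^2$ when $C\succeq I/2$.*

Part (a) shows in particular that $\hat A$ has the range of $A$.

*Proof of Theorem 3.* (a) Let $\sigma\le1$ be the least singular value of $\Gamma U$. For $0<s\le1$, the unit sphere of $\mathbb R^r$ has an $s$-net of at most $(3/s)^d$ points. If $\sigma\le s$, some net point $w$ has $\|\Gamma Uw\|\le2s$. Hence
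$$P(\sigma\le s)\le(3/s)^d(2N^2s)^{3kd}\le3^d(2N^2)^{3kd}s^{2kd}.$$
Integrating the tail gives $E\sigma^{-kd}\le1+3^d(2N^2)^{3kd}\le N^{7kd}$. Finally, $\det(B/N)^{-k/2}\le N^{kd/2}\sigma^{-kd}$.

(b) With $M=v^{\mathsf T}v$,
$$\frac{q(v)}{g(v)}=\det(C)^{-k/2}\exp\big[\tfrac12\operatorname{tr}\{M(I-C^{-1})\}\big]\,1\{\operatorname{tr}(MC^{-1})\le10kd\}.\tag{7}$$
The trace in the exponent equals $\operatorname{tr}\{C^{-1/2}MC^{-1/2}(C-I)\}$, which is at most $\|C-I\|\operatorname{tr}(MC^{-1})$.

(c) The first bound holds because $q$ and $g$ have mass at most one. For the second, Chernoff's bound and $k\ge d\ge2$ give
$$\int(\sqrt q-\sqrt{\phi_C})^2=P(\chi^2_{kr}>10kd)\le(\sqrt2\,e^{-5/2})^{kd}\le e^{-2kd}\le\eta^3/4.$$
The quantity $\int(\sqrt{\phi_C}-\sqrt g)^2$ is at most the Kullback–Leibler divergence $\frac k2\{\operatorname{tr}(C-I)-\log\det C\}$. This is at most $\frac k2\|C-I\|_F^2$, since $x-\log(1+x)\le x^2$ for $x\ge-1/2$. Adding the two bounds and doubling proves the claim. ∎

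## Appendix B: Sparse Pilot Proofs

*Existence of the graph.* Take $K^{38}$ right vertices and give each left vertex eight independent uniform edges. If a set of $j\le K^4$ left vertices has fewer than $6j$ neighbours, at least $2j$ of its edges land on a vertex hit by an earlier one. The probability that this happens for some set is at most
$$\sum_{j=1}^{K^4}N^j\,2^{8j}\,(8j/K^{38})^{2j}\le\sum_{j\ge1}(2^{14}K^{-28})^j<1.$$
Fix a graph for which it does not happen. Split each right vertex into as few vertices of degree at most $K^2$ as possible. This adds at most $\ell N/K^2$ vertices and shrinks no neighbourhood.

For the explicit version we use Guruswami et al. (2009). For $J\le N$, they construct a graph with $N$ left vertices of degree $\ell=O\{(\log N\log J)^2\}$ and at most $\ell^2J^2$ right vertices, in which each set of $j\le J$ left vertices has at least $3\ell j/4$ neighbours. Each edge is computable in polylogarithmic time. Take $J=K^4$ and split as before.

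**Theorem 4.** *For every $x\ne0$ and $s>0$,*
$$P(\|\Phi x\|_\infty\le s\|x\|_\infty)\le(32K^6s)^{K^4}.$$
*Consequently $\Phi/(2K^2)$ is a guard.*

*Proof of Theorem 4.* We may assume $\|x\|_\infty=1$ and $s<1/(32K^6)$. Put $\theta=1/(16K^6)$ and $J=\{i:|x_i|>\theta\}$.

Suppose first that $|J|\le K^4$. We follow the $\ell_1$ argument of Berinde et al. (2008). List the edges leaving $J$, vertex by vertex, in decreasing order of $|x_i|$. Call an edge *repeated* if an earlier edge has the same right endpoint. By expansion, the first $j$ vertices have at most $\ell j/4$ repeated edges.

Let $x_J$ be $x$ with the entries outside $J$ set to zero. Summation by parts shows that the sum of $|x_i|$ over repeated edges is at most $\ell\|x_J\|_1/4$. As the weights lie in $[1,2]$,
$$\|\Phi x_J\|_1\ge\Big(\frac{3\ell}4-2\cdot\frac\ell4\Big)\|x_J\|_1\ge\frac\ell4.$$
The vector $\Phi x_J$ has at most $\ell K^4$ nonzero entries, so one has size at least $1/(4K^4)$. The coordinates outside $J$ change it by at most $2K^2\theta=1/(8K^4)$. Thus $\|\Phi x\|_\infty>s$ for every choice of weights.

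Suppose next that $|J|>K^4$. At least $K^4$ right vertices are adjacent to $J$, and the corresponding entries of $\Phi x$ are independent. Each contains a uniform weight whose coefficient exceeds $\theta$ in size. Conditionally on its other weights, the entry lies in $[-s,s]$ with probability at most $2s/\theta=32K^6s$. This proves the inequality.

The row and column sums of $\Phi$ are at most $2K^2$ and $2\ell$, so $\|\Phi\|\le2K\sqrt\ell\le2K^2$. A unit vector has $\|x\|_\infty\ge N^{-1/2}$, so
$$P\{\|\Phi x\|\le2K^2s\}\le\min(1,\,64K^8\sqrt N\,s)^{K^4}\le(N^2s)^{3kd}.\qquad∎$$

**Theorem 5.** *The pilot of Section 3.2 satisfies Assumption 1 and has expected cost $O[\ell\{\operatorname{nnz}(Z)+N\}]$.*

*Proof of Theorem 5.* We treat the accuracy of $A_1$, then Assumption 1, then the cost.

*Accuracy.* Condition on steps 1 and 2, and suppose that some $i\notin H$ has $\|u_i\|>K^{-7}$. Choose $c\in\mathbb R^d$ with $Zc=Uu_i/\|u_i\|$, and put $x=Z'c$. Then $\|x\|_\infty>K^{-7}$ and $c^{\mathsf T}A_0c\le\|Zc\|^2=1$. If the check passes, then
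$$\|\Phi x\|_\infty\le K^{-14}\le K^{-7}\|x\|_\infty.$$
By Theorem 4 this has probability at most $(32/K)^{K^4}\le e^{-K^4}$.

Outside an event of that probability, every row not in the final set $H$ has $\|u_i\|^2\le K^{-14}$. Condition on such an outcome of steps 1 to 3. For a unit vector $w$,
$$w^{\mathsf T}\Delta w=\sum_{i\notin H}(K\omega_i-1)(u_i^{\mathsf T}w)^2.$$
The terms are independent and centred, and the squares of their ranges sum to at most $K^{-12}$. Hoeffding's inequality gives $P(|w^{\mathsf T}\Delta w|>K^{-4}/2)\le2e^{-K^4/2}$. The norm $\|\Delta\|$ is at most twice the maximum of $|w^{\mathsf T}\Delta w|$ over a $1/4$-net of at most $9^d$ points. Thus $\mathcal G=\{\|\Delta\|\le K^{-4}\}$ satisfies
$$P(\mathcal G^c)\le e^{-K^4}+2\cdot9^de^{-K^4/2}\le e^{-K^4/3}.$$

*Assumption 1.* On $\mathcal G$ we have $C\succeq(1-K^{-4})I$ and $\|C-I\|\le2K^{-4}$. Theorem 3(b) then gives $q/g\le\exp(11kdK^{-4})$. In every case $B/N\preceq C\preceq(K+1)I$, so $q/g\le\det(B/N)^{-k/2}e^{5K^3}$. Since $B$ is independent of $\mathcal G$, Theorem 3(a) yields
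$$\frac{E\,q(v)}{g(v)}\le e^{11/K^2}+\exp\big(8K^2\log N+5K^3-K^4/3\big)\le1+\frac1{2K}\le1+\eta.$$
Theorem 3(c) yields $Eh^2\le\eta^3/2+4K^{-6}+2e^{-K^4/3}\le\eta^3$.

*Cost.* Let $b_i$ be the least $b$ with $z_iz_i^{\mathsf T}\preceq bA_0$. This is $z_i^{\mathsf T}A_0^+z_i$ if $z_i$ lies in the range of $A_0$, and $\infty$ otherwise. Define $b_i^-\ge b_i$ in the same way, with row $i$ left out of $A_0$.

If row $i$ is kept in step 1, its leverage among the kept rows is $b_i^-/(1+b_i^-)$, read as $1$ when $b_i^-=\infty$. These leverages sum to at most $d$, and $b_i^-$ is independent of whether row $i$ is kept. Hence
$$E\sum_i\min(1,b_i)\le2E\sum_i\frac{b_i^-}{1+b_i^-}\le2dK\le2K^2.\tag{8}$$

Given $A_0$, step 2 selects row $i$ with probability at most $40K^{35}\min(1,b_i)$, by Markov's inequality. It therefore selects $O(K^{37})$ rows on average, and their Gram matrix costs $O(K^{39})=O(N)$.

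A row with $b_i=\infty$ is selected almost surely. A row with $K^{-33}<b_i<\infty$ is missed with probability at most $P(\chi_1^2\le K^{-2})^{40}\le K^{-40}$. By (8), there are at most $2K^{35}$ such rows on average. So, except with probability $2K^{-5}$, all unselected rows have $b_i\le K^{-33}$. In that case each row $w$ of $\Phi Z'$ satisfies
$$ww^{\mathsf T}\preceq(2K^2)^2K^{-33}A_0\preceq K^{-28}A_0,$$
and the check passes. Failed checks therefore add only $O\{\operatorname{nnz}(Z)+N\}$ to the expected cost.

The two subsampled Gram matrices cost $O\{K^{-1}d\operatorname{nnz}(Z)+N\}$ on average. The products with the $\zeta_j$, $\Phi$ and $\Phi'$ cost $O[\ell\{\operatorname{nnz}(Z)+N\}]$. The remaining work is $O(d^3)$, plus $O(d^2)$ for each of the $O(\ell N/K^2)$ right vertices. ∎

## Appendix C: Fourier Pilot Proofs

**Theorem 6.** *The matrix $\Gamma$ of Section 3.3 is a guard, and the resulting pilot satisfies Assumption 1.*

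*Proof of Theorem 6.* We check the guard, bound the moments of $\Delta$, and then verify the assumption.

*The guard.* The Cauchy–Schwarz inequality gives $\|\Gamma\|\le1$. For a unit vector $x$, define the unit vectors $\alpha,\alpha'\in\mathbb R^m$ by
$$\alpha_t=\Big(\sum_ax_{at}^2\Big)^{1/2},\qquad\alpha_t'=\Big\{\sum_a(Fx_a)_t^2\Big\}^{1/2}.$$
The triangle inequality gives $\alpha'_t\le\sqrt{2/m}\,\|\alpha\|_1$.

Put $L=3kd$, and suppose that fewer than $L$ of these $2m$ numbers exceed $1/m$. Then $\|\alpha\|_1\le\sqrt L+1\le2\sqrt L$, so $1=\|\alpha'\|^2\le(8L^2+1)/m$, contradicting (6). This is a form of the uncertainty principle of Donoho and Stark (1989).

At least $L$ of the independent entries of $\Gamma x$ therefore contain a uniform variable with coefficient of size at least $1/(\sqrt2N)$. Hence $P(\|\Gamma x\|\le s)\le(\sqrt2Ns)^L$, and $\Gamma$ is a guard.

*Moments.* The columns $\psi_i$ of $\Psi$ are unit vectors. A nondegenerate quadratic Gauss sum modulo the odd prime $m$ has modulus $\sqrt m$, and a nontrivial linear character sums to zero. So $|\psi_i^{\mathsf T}\psi_j|\le m^{-1/2}$ for $i\ne j$. If $\epsilon_i$ are the signs in $D$ and $G$ is symmetric, then
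$$\operatorname{tr}(G\Delta)=2\sum_{i<j}\epsilon_i\epsilon_j\,(\psi_i^{\mathsf T}\psi_j)\,u_i^{\mathsf T}Gu_j,\qquad E\{\operatorname{tr}(G\Delta)\}^2\le\frac{2\|G\|_F^2}{m}.$$

Bonami's inequality states that a polynomial $T$ of degree two in independent signs has $\|T\|_{L^j}\le(j-1)\|T\|_{L^2}$ for $j\ge2$ (O'Donnell, 2014, Theorem 9.21). Put $\delta=\|\Delta\|_F$. Expanding $\Delta$ in an orthonormal basis of symmetric matrices and using Minkowski's inequality, we obtain for all integers $j\ge1$
$$\|\operatorname{tr}(G\Delta)\|_{L^j}\le j\sqrt{2/m}\,\|G\|_F,\qquad\|\delta\|_{L^j}\le jd\sqrt{2/m},\qquad E\delta^2\le2d^2/m.\tag{9}$$
If $\|T\|_{L^j}\le j\tau$ for all $j$ and $e\tau<1$, the exponential series gives
$$Ee^{|T|}\le(1-e\tau)^{-1}.\tag{10}$$
In particular $Ee^{\Lambda\delta}\le2$ for $\Lambda=\sqrt m/(8d)$, and $\Lambda\ge75kd\log N$ by (6).

*Assumption 1.* Fix $v$ and put $M=v^{\mathsf T}v$. On $\{\delta\le1/4\}$ we have $C\preceq2I$, so $q(v)=0$ unless $\operatorname{tr}M\le20kd$. Suppose that this trace bound holds. On the same event,
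$$I-C^{-1}\preceq C-I\preceq\Delta+I/N,\qquad-\log\det C\le-\operatorname{tr}\Delta+\delta^2.$$
Substituting in (7),
$$\log\frac{q(v)}{g(v)}\le T:=\tfrac12\big|\operatorname{tr}\{(M-kI)\Delta\}\big|+\frac{k\delta}8+\frac{10kd}N.$$
Since $\|M-kI\|_F\le21kd$, (9) gives $\|T\|_{L^j}\le16jkd/\sqrt m$. By (6) and (10), $Ee^T\le1+\eta/2$.

On $\{\delta>1/4\}$, Theorem 3(b) gives $q/g\le\det(B/N)^{-k/2}e^{6kd\delta}$ for every $v$. By independence and Theorem 3(a), this event contributes at most
$$N^{8kd}\cdot2e^{-(\Lambda-6kd)/4}\le2N^{-kd}\le\eta/2$$
to $Eq(v)/g(v)$. This proves the first part of Assumption 1.

Finally, $E\|C-I\|_F^2\le5d^2/m$ and $P(\delta>1/4)\le32d^2/m$ by (9). Theorem 3(c), (6) and $k\ge d$ give $Eh^2\le\eta^3/2+69kd^2/m\le\eta^3$. ∎

## Appendix D: Oblivious Sketching Proof

*Proof of Theorem 2.* Let $O$ be a uniformly distributed $k\times k$ orthogonal matrix, independent of $S$. A matrix law invariant under left orthogonal multiplication is determined by the law of its Gram matrix. By (1), $OSZ$ therefore has independent $N_d(0,Z^{\mathsf T}Z/k)$ rows.

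Let $O_d$ consist of the first $d$ rows of $O$. Then $\operatorname{tr}(O_dSZ)\sim N(0,\|Z\|_F^2/k)$ for every $Z$. Every linear functional of the $d\times n$ matrix $O_dS$ has this form. By the Cramér–Wold theorem, $O_dS$ has independent $N(0,1/k)$ entries, and so has a density on $\mathbb R^{dn}$.

Apart from the values of the constants, there are countably many linear programs. A program with $s$ multiplications computes a matrix $P(c)$ that is polynomial in its constants $c\in\mathbb R^s$. If $s<(n-k)d$, the polynomial map $(G,c)\mapsto GP(c)$ from $\mathbb R^{d\times k}\times\mathbb R^s$ to $\mathbb R^{dn}$ has a domain of dimension less than $dn$. Its image is therefore Lebesgue null. If $S$ had such a program, $O_dS$ would lie in a fixed countable union of null sets, which has probability zero. ∎
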